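# Exact Second-Order Cone Equivalents of Stochastic Programs with Complete Fixed Recourse, Fixed Technology and Piecewise Bernstein Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a two-stage linear program with complete fixed recourse and a constant technology matrix, whose right-hand side and recourse costs are affine in $r$ random factors. Suppose that the factors are distributed on finitely many simplices, with polynomial densities having nonnegative Bernstein coefficients; uniform distributions on polytopes are an example. We prove that the problem is exactly equivalent to a finite second-order cone program, of polynomial size when $r$ and the number of recourse rows are fixed. Linear programs with $O(\log(1/\varepsilon))$ constraints then reach accuracy $\varepsilon$. Unless the expected recourse function is piecewise affine, this order is optimal, whereas every discretization needs $\Omega(\varepsilon^{-1/2})$ scenarios. Polylogarithmic bounds follow for two classes of problems with normal data. An example shows that a power of $1/\varepsilon$ can be necessary if the recourse matrix is random.

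## I. Introduction

The subject of this paper is the problem

$$\min\{c^Tx+\psi(x)\mid x\in X\},\qquad X\subset\mathbb R^n,\tag{1}$$

where

$$\psi(x)=E\,Q(b-Ax,q),\qquad Q(z,q)=\min\{q^Ty\mid Wy=z,\ y\ge0\},\tag{2}$$

and $W$ is a constant $(m\times\bar n)$-matrix. Unless stated otherwise, $(A,b,q)$ is an affine function of a random vector $t\in\mathbb R^r$, as proposed at the end of Kall's paper [14].

The following assumptions will be used.

A.1) $\{Wy\mid y\ge0\}=\mathbb R^m$.

A.2) The system $W^Tu\le q$ is solvable for every $q$ in the support of its distribution.

A.3) $A$ is constant.

A.4) The distribution of $t$ is a mixture of $J$ distributions. Each lives on a simplex of dimension at most $r$, and has there a density which is a polynomial of degree at most $k$ in the barycentric coordinates, with nonnegative coefficients.

Assumptions A.1) and A.2) make $Q$ finite, and A.3) is the usual case of fixed technology. Assumption A.4) covers finite discrete distributions, uniform distributions on polytopes, histograms, piecewise linear densities, and products of beta distributions with integer parameters. By Pólya's theorem it also covers, for a suitable $k$, every polynomial density that is strictly positive on a polytope.

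A *linear description of size $N$* of a function $\hat\psi$ is a formula $\hat\psi(x)=\min_w f(x,w)$, where $f$ is affine and $(x,w)$ is subject to linear equations and $N$ linear inequalities. In a *conic description*, some of the $N$ constraints may instead require a triple of affine functions to lie in the second-order cone

$$\mathcal K=\{(a_0,a_1,a_2)\mid a_1^2\le a_0a_2,\ a_0\ge0,\ a_2\ge0\}.$$

For polyhedral $X$, inserting a description in (1) gives a linear or a second-order cone program.

Kall [14] replaces the distribution by $\varkappa$ scenarios, which gives a linear description of size $\varkappa\bar n$, and bounds the error. Better choices of scenarios have since been studied, among them quasi-Monte Carlo points [11] and scenarios fitted to $\psi$ itself [13]. Exact equivalents for continuous distributions are known in special cases. Simple recourse with uniform right-hand sides leads to a quadratic program [2, 19]. If only $q$ is random, $\psi$ is piecewise affine [9]. For $m=1$, the existence of a conic description under A.1)–A.4) follows from Scheiderer's theorem on plane convex sets [17]. That argument does not extend to higher dimensions, where convex semialgebraic sets may have no such description [8, 16]. On the algorithmic side, Buchheim [6] shows that a closely related model is tractable if $m$ and $r$ are both fixed, and #P-hard if only one of them is.

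We shall use the following classical facts ([18], Sections 5.1, 5.3 and 7.3).

**Theorem 1.** For compact convex sets in $\mathbb R^{e+1}$, $e\ge1$, the mixed volume $V$ is symmetric and Minkowski linear in each argument, and:

a) $\operatorname{vol}(\sum\lambda_iK_i)=\sum\lambda_{i_0}\cdots\lambda_{i_e}V(K_{i_0},\dots,K_{i_e})$ for $\lambda\ge0$.

b) (Alexandrov–Fenchel) $V(K,K',\mathcal C)^2\ge V(K,K,\mathcal C)\,V(K',K',\mathcal C)$ for every list $\mathcal C$ of $e-1$ sets.

c) If $I$ is a unit segment, $(e+1)V(I,K_1,\dots,K_e)$ is the mixed volume of the projections of $K_1,\dots,K_e$ on $I^\perp$.

The question studied here is how large a deterministic program must be to reproduce $\psi$ when it need not consist of scenarios. Under A.1)–A.4), Section II gives an exact conic description for arbitrary $W$. Section III derives linear descriptions of logarithmic size, proves the matching lower bound, and treats normal data. Section IV shows that the upper bounds fail without fixed recourse.

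Logarithms are to base 2. Unless stated otherwise, $C$ denotes constants depending only on $m$ and $r$.

## II. An Exact Equivalent

**Theorem 2.** Under A.1)–A.4), the function $\psi$ has on $\mathbb R^n$ a conic description of size at most $J(\bar n(k+2))^C$.

The proof rests on a strengthened form of convexity. Let $S$ be a $d$-simplex with barycentric coordinates $\lambda=(\lambda_0,\dots,\lambda_d)$. Directions in $S$ are vectors $\eta$ with $\sum\eta_i=0$. Let $B_\alpha(\lambda)=\frac{|\alpha|!}{\alpha!}\lambda^\alpha$ be the Bernstein polynomials. We call a polynomial $p$ on $S$ *coefficientwise convex of degree* $D\ge2$ if

$$\partial_\eta^2p(\lambda)=\sum_{|\alpha|=D-2}B_\alpha(\lambda)H_\alpha(\eta)\tag{3}$$

with positive semidefinite quadratic forms $H_\alpha$. Conditions of this kind are familiar for Bézier surfaces [7]. The property is preserved by nonnegative combinations. It is also preserved by raising $D$, since $\sum\lambda_i=1$.

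The first lemma adapts the moment construction of Lasserre [15] and Helton and Nie [12]. Under (3), matrices of order two suffice.

**Lemma 1.** Let $p$ satisfy (3). There is a cone $\Lambda$ of linear functionals on the polynomials of degree at most $D$ on $S$, defined by $O_d(D^{2d})$ linear inequalities and constraints of type $\mathcal K$, which contains all point evaluations. Every nonzero $L\in\Lambda$ satisfies

$$\mu:=L(1)>0,\qquad \bar\lambda:=L(\lambda)/\mu\in S,\qquad L(p)\ge\mu\,p(\bar\lambda).\tag{4}$$

*Proof.* Write $H_\alpha(\eta)=\sum_i c_{\alpha i}(v_{\alpha i}^T\eta)^2$, with at most $d$ nonzero terms and $c_{\alpha i}>0$. Since $\sum\eta_j=0$, we may shift and rescale $v_{\alpha i}$ so that its smallest entry is 0 and its largest is 1. We also write $v_{\alpha i}$ for the function $v_{\alpha i}^T\lambda$, which maps $S$ onto $[0,1]$.

Define $\Lambda$ by

$$L(\lambda^\beta)\ge0\qquad(|\beta|=D),\tag{5}$$

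$$\big(L(\lambda^\beta),\,L(\lambda^\beta v_{\alpha i}),\,L(\lambda^\beta v_{\alpha i}^2)\big)\in\mathcal K\qquad(|\beta|=D-2,\ \text{all }\alpha,i).\tag{6}$$

There are $O_d(D^{2d})$ constraints, and point evaluations satisfy them.

The monomials of degree $D$ form a basis. Every monomial of lower degree is a nonnegative combination of them, and 1 is a combination with all coefficients positive. Hence (5) gives the first two assertions of (4).

By Taylor's formula,

$$p(\lambda)-p(\bar\lambda)-\partial_{\lambda-\bar\lambda}\,p(\bar\lambda)=\sum_{\alpha,i}c_{\alpha i}\,g_\alpha(\lambda)\,\big(v_{\alpha i}(\lambda)-v_{\alpha i}(\bar\lambda)\big)^2,\tag{7}$$

where

$$g_\alpha(\lambda)=\int_0^1(1-s)B_\alpha\big((1-s)\bar\lambda+s\lambda\big)\,ds,\qquad\sum_\alpha g_\alpha=\tfrac12.$$

Each coordinate of $(1-s)\bar\lambda+s\lambda$ equals $(1-s)\bar\lambda_j\sum_l\lambda_l+s\lambda_j$, a linear form with nonnegative coefficients. So $g_\alpha$ is a nonnegative combination of the $\lambda^\beta$ with $|\beta|=D-2$.

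By (6), $L(\lambda^\beta(v_{\alpha i}-\theta)^2)\ge0$ for every real $\theta$. Thus $L$ is nonnegative on the right side of (7). On the left side it has the value $L(p)-\mu p(\bar\lambda)$, because $L(\lambda-\bar\lambda)=0$. q.e.d.

The next lemma shows that recourse functions have property (3) piecewise. Put

$$\Gamma=\max Q\big(b(t)-b(t'),\,q(t'')\big),\tag{8}$$

where $t,t',t''$ range over the support. A *cell* of a hyperplane arrangement is the closure of a component of its complement.

**Lemma 2.** Under A.1)–A.4), $\psi(x)$ is a convex combination of at most $J\bar n^C$ functions $\varphi(Ax)$, with $\varphi$ convex and Lipschitz on $\mathbb R^m$. For each $\varphi$ there is an arrangement of at most $\bar n^C$ hyperplanes, whose cells contain no lines, such that:

a) $\varphi$ is coefficientwise convex of degree $D=r+k+2$ on every simplex contained in a cell;

b) on every cell, $\varphi$ differs from an affine function by at most $\Gamma$.

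*Proof.* **Subdivision of the support.** The reduced costs of all bases of $W$ form at most $\bar n^{m+1}$ affine functions of $t$. Cut the simplices of A.4) along their zero sets and triangulate. This gives at most $J\bar n^C$ simplices $T$ on which no reduced cost changes sign.

For fixed $z$, a basis that is primal and dual feasible at a relatively interior point of $T$ remains so throughout $T$. Hence $Q(z,q(t))$ is affine in $t\in T$. The density on $T$ still has nonnegative coefficients, since the old barycentric coordinates are nonnegative combinations of the new ones.

For each $T$ of positive probability put

$$\varphi(\chi)=E\big[Q(b(t)-\chi,q(t))\big],$$

with $t$ distributed according to the normalized density on $T$. These functions are convex and Lipschitz, and $\psi$ is a convex combination of the $\varphi(Ax)$.

**The arrangement.** Let $t^0,\dots,t^s$ be the vertices of $T$, and put $b^l=b(t^l)$, $q^l=q(t^l)$. Let $W_j$ be the columns of $W$. The vectors $(b^l,1)$ and $(-W_j,0)$ span $\mathbb R^{m+1}$. For any $m$ linearly independent ones among them, take the set of $\chi$ for which $(\chi,1)$ lies in their span. The nonempty sets of this kind are the hyperplanes of our arrangement.

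For every basis $B$ of $W$, the zero sets of the $m$ coordinates of $B^{-1}(b^0-\chi)$ belong to the arrangement. So the cells contain no lines, and $Q(b^0-\chi,q(t))$ is affine in $\chi$ on each cell. By subadditivity of $Q(\cdot,q)$, its expectation differs from $\varphi(\chi)$ by at most $\Gamma$. This proves b).

**Reduction to constant costs and a uniform distribution.** Let $\tau$ be the barycentric coordinates of $T$. Then $Q(z,q(t))=\sum_i\tau_iQ(z,q^i)$. Therefore $\varphi$ is a nonnegative combination of the functions

$$\int\tau^\beta\,Q\Big(\sum_l\tau_lb^l-\chi,\ q^i\Big)\,d\tau,\qquad|\beta|=k+1.$$

Up to a factor, the measure $\tau^\beta d\tau$ is the image of the uniform distribution on the standard simplex $\Delta$ of dimension $e=s+k+1$, under summation of the coordinates in groups of sizes $\beta_l+1$. So it suffices to prove a) for

$$\phi(\chi)=\frac1{\operatorname{vol}\Delta}\int_\Delta Q(G\sigma-\chi,q)\,d\sigma,$$

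where $q$ is constant and the columns of $G$ are the $b^l$, with repetitions.

**Representation as a volume.** Let $S$ be a simplex in a cell, with vertices $\chi^0,\dots,\chi^d$. Choose $M$ larger than the integrand on $\Delta\times S$. For $\chi\in S$ put

$$K(\chi)=\{(\sigma,z)\in\Delta\times\mathbb R\mid Q(G\sigma-\chi,q)\le z\le M\}.$$

This is a polytope of dimension $e+1$, and

$$\phi(\chi)=M-\operatorname{vol}K(\chi)/\operatorname{vol}\Delta.\tag{9}$$

Its support function does not depend on $\chi$ in directions whose last component is nonnegative. In the direction $(-\theta,-1)$ it is the negative of

$$\min\Big\{\theta^T\sigma+q^Ty\ \Big|\ G\sigma-Wy=\chi,\ \sum\sigma_i=1,\ \sigma\ge0,\ y\ge0\Big\}.\tag{10}$$

Take a primal and dual feasible basis of (10) at an interior point of the cell. Its basic variables are affine in $\chi$ and vanish only on hyperplanes of the arrangement. The basis is therefore optimal on the whole cell.

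Thus the support function of $K(\chi)$ is affine in $\chi\in S$ in every direction. With $K_i=K(\chi^i)$, this means that

$$K\Big(\sum\lambda_i\chi^i\Big)=\sum\lambda_iK_i.\tag{11}$$

This linearity of fibres is known from the theory of fiber polytopes [4]; see also [9].

**The signs of the coefficients.** By (9), (11) and Theorem 1 a), $\phi$ is a polynomial on $S$, and

$$\partial^2_\eta\phi(\lambda)=-\frac{(e+1)e}{\operatorname{vol}\Delta}\sum_{|\alpha|=e-1}B_\alpha(\lambda)\sum_{i,j}\eta_i\eta_jV_\alpha(K_i,K_j).\tag{12}$$

Here $V_\alpha$ is the mixed volume whose other $e-1$ arguments are the $K_l$, taken $\alpha_l$ times each.

Every direction $\eta$ is a multiple of a difference of two points of $S$. By (11), the inner sum in (12) is therefore a nonnegative multiple of

$$\delta=V_\alpha(K,K)-2V_\alpha(K,K')+V_\alpha(K',K'),$$

where $K$ and $K'$ are two of the polytopes $K(\chi)$.

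Let $I$ be a vertical unit segment. Every $K(\chi)$ projects onto $\Delta$. So Theorem 1 c) gives

$$V_\alpha(K,I)=V_\alpha(K',I)=a:=\frac{\operatorname{vol}\Delta}{e+1}>0,\qquad V_\alpha(I,I)=0.$$

Theorem 1 b), applied to $K+hI$ and $K'+hI$, now reads

$$V_\alpha(K,K')^2-V_\alpha(K,K)V_\alpha(K',K')-2ha\delta\ge0\qquad(h\ge0).$$

Letting $h\to\infty$ yields $\delta\le0$. Hence (12) has the form (3). Since $e+1\le D$, a) follows. q.e.d.

*Proof of Theorem 2.* It suffices to describe each $\varphi$ of Lemma 2 and to add the descriptions.

Every cell is the sum of the convex hull of its vertices and the cone of its extreme directions. Triangulate these convex hulls. Let $\mathcal S$ be the set of all resulting simplices, and $\mathcal H$ the set of all extreme directions. Both sets have at most $\bar n^C$ elements.

Let $\varphi_\infty(h)=\lim_{\rho\to\infty}\varphi(\chi+\rho h)/\rho$. This limit does not depend on $\chi$, and convexity gives

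$$\varphi(\chi+\rho h)\le\varphi(\chi)+\rho\,\varphi_\infty(h)\qquad(\rho\ge0).\tag{13}$$

If the ray lies in a cell, $\varphi$ is a polynomial of linear growth on it, by Lemma 2 a). In that case equality holds in (13).

For $S\in\mathcal S$, let $\Lambda_S$ be the cone of Lemma 1 for $p_S=\varphi|_S$. Following the disjunctive construction of Balas [1], consider

$$\begin{aligned}\min\ &\sum_{S}L_S(p_S)+\sum_h\rho_h\varphi_\infty(h)\\ \text{subject to }\ &\sum_SL_S(1)=1,\qquad\sum_SL_S(\mathrm{id})+\sum_h\rho_hh=\chi,\\ &L_S\in\Lambda_S,\qquad\rho_h\ge0.\end{aligned}\tag{14}$$

Here $\mathrm{id}$ is the identity map of $S$, to which $L_S$ is applied componentwise.

By (4), convexity and (13), every feasible point has value at least $\varphi(\chi)$. Conversely, take a cell containing $\chi$. Write $\chi=\chi_0+\sum\rho_hh$, with $\chi_0$ in one of its simplices $S$ and with the $h$ among its extreme directions. Let $L_S$ be evaluation at $\chi_0$, and let the other functionals vanish. By the equality case of (13), this point has value $\varphi(\chi)$.

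Thus (14) describes $\varphi$. Its size is at most $\bar n^CD^{2m}$. q.e.d.

## III. Error Bounds

To obtain linear programs we replace $\mathcal K$ by a polyhedral cone, as Ben-Tal and Nemirovski [3] did. We use the tent-map expansion of the square from [22], which lets us control the error independently of the bases of $W$.

**Lemma 3.** In Lemma 1, suppose that $p$ differs from an affine function by at most $\Gamma$ on $S$, and let $0<\varepsilon\le\frac12$. Then $\Lambda$ can be replaced by a cone described, with auxiliary variables, by $O_d(D^{2d}\log(D/\varepsilon))$ linear inequalities. The last assertion of (4) becomes

$$L(p)\ge\mu\,\big(p(\bar\lambda)-\varepsilon\Gamma\big).$$

*Proof.* For $\nu\ge1$, let $\mathcal K_\nu$ consist of the $(a_0,a_1,a_2)$ for which there are $w_0=a_1,w_1,\dots,w_\nu$ with

$$0\le w_j\le\min\{2w_{j-1},\,2a_0-2w_{j-1}\},\qquad a_2\ge a_1-\sum_{j=1}^\nu4^{-j}w_j-4^{-\nu-1}a_0.$$

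These $3\nu+1$ inequalities imply $a_0\ge0$. If $a_0=0$, they imply $a_1=0\le a_2$.

Let $a_0=1$, and put $u(w)=w-w^2$. For $w^*=\min\{2w,2-2w\}$ we have $4u(w)=w^*+u(w^*)$. The function $w+u(w)$ increases on $[0,1]$. Hence $4u(w_{j-1})\ge w_j+u(w_j)$, and

$$a_1-a_1^2\ge\sum_{j=1}^\nu4^{-j}w_j+4^{-\nu}u(w_\nu),$$

with equality if every $w_j$ is at its upper bound. As $0\le u\le\frac14$ on $[0,1]$, the cone $\mathcal K_\nu$ contains $(1,\theta,\theta^2)$ for $0\le\theta\le1$, and all its elements satisfy

$$a_2-2\theta a_1+\theta^2a_0\ge-4^{-\nu-1}a_0\qquad(\theta\in\mathbb R).\tag{15}$$

Use $\mathcal K_\nu$ in place of $\mathcal K$ in (6). Point evaluations remain feasible. We have $L(g_\alpha)\ge0$ and $\sum L(g_\alpha)=\mu/2$, so (7) and (15) give

$$L(p)-\mu p(\bar\lambda)\ge-4^{-\nu}\mu\,d\max c_{\alpha i}.$$

It remains to bound $c_{\alpha i}$. Let $\eta$ be an edge vector of $S$ along which $v_{\alpha i}$ rises from 0 to 1. Then $c_{\alpha i}\le H_\alpha(\eta)$. By Markov's inequality [20], differentiation on the standard simplex increases the maximum norm of a polynomial of degree $D$ by at most a factor $O_d(D^2)$. Therefore $\partial_\eta^2p\le O_d(D^4)\Gamma$ on $S$.

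All terms in (3) are nonnegative, and each $B_\alpha$ has mean $\binom{D-2+d}{d}^{-1}\ge D^{-d}$ on $S$. Hence $c_{\alpha i}\le O_d(D^{d+4})\Gamma$, and $\nu=O_d(\log(D/\varepsilon))$ suffices. q.e.d.

**Theorem 3.** Assume A.1)–A.4), and let $0<\varepsilon\le\frac12$. There is a function $\hat\psi$ with a linear description of size at most $J(\bar n(k+2))^C\log(1/\varepsilon)$ such that

$$\psi(x)-\varepsilon\Gamma\le\hat\psi(x)\le\psi(x)\qquad\text{for all }x\in\mathbb R^n,$$

where $\Gamma$ is given by (8).

*Proof.* By Lemma 2 b), the cones of Lemma 3 may be used in (14). The feasible point of value $\varphi(\chi)$ remains feasible. Since $\sum L_S(1)=1$, the lower bound decreases by at most $\varepsilon\Gamma$. Now take the convex combination of Lemma 2. q.e.d.

Consequently, for every $c$ and every set $X$, bounded or not, a minimizer of $c^Tx+\hat\psi(x)$ on $X$ is $\varepsilon\Gamma$-optimal for (1). The size bound depends neither on $n$ nor on the entries of the data. The numbers of auxiliary variables and equations obey the same bound.

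The next theorem compares this with what is possible.

**Theorem 4.** Assume A.1). Suppose that $s\mapsto\psi(x^0+sh)$ has second derivative at least $\gamma>0$ on $[0,1]$, and that $|\hat\psi-\psi|\le\varepsilon$ on this segment.

a) If $\hat\psi$ has a linear description of size $N$, then $N\ge\frac12\log(\gamma/\varepsilon)-2$.

b) If $\hat\psi$ arises from (2) with the same $W$ and any $\varkappa$ scenarios $(A_i,b_i,q_i)$, then $\varkappa\ge\frac14\binom{\bar n}{m}^{-1}\sqrt{\gamma/\varepsilon}$.

*Proof.* Suppose that $\hat\psi(x^0+sh)$ is affine on a subinterval of length $l$. Comparing the midpoint with the endpoints gives $\gamma l^2/8\le2\varepsilon$. So there are at least $\frac14\sqrt{\gamma/\varepsilon}$ affine pieces.

In case a), the feasible pairs $(s,w)$ form a polyhedron with at most $2^N$ nonempty faces. A piece of slope $\theta$ determines the face on which $f-\theta s$ is minimal, and different pieces determine different faces. In case b), each scenario contributes at most one piece for each basis of $W$. q.e.d.

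Under A.1)–A.4), $\psi$ is polynomial on each member of a finite polyhedral subdivision. A segment as in Theorem 4 therefore exists unless $\psi$ is piecewise affine. In every other case the least size of a uniform linear approximation is $\Theta(\log(1/\varepsilon))$, and discretizations are exponentially larger.

Since the bound in Theorem 3 is polynomial in $k$, it also applies to normal distributions by approximation. We shall use twice that

$$1-\lambda^\alpha=\Big(\sum\lambda_i\Big)^{|\alpha|}-\lambda^\alpha\quad\text{has nonnegative coefficients.}\tag{16}$$

**Theorem 5.** Assume A.1)–A.3). Let $q$ be constant and $t$ standard normal in $\mathbb R^r$, and put $\Gamma_0=\max\{Q(b(t)-b(0),q)\mid\|t\|_\infty\le1\}$. For $0<\varepsilon\le\frac12$, there is a linear description of size at most $(\bar n\log(1/\varepsilon))^C$ whose error on $\mathbb R^n$ is at most $\varepsilon\Gamma_0$.

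*Proof.* For $R\ge1$, triangulate $[-R,R]^r$ into $O_r(R^{2r})$ simplices of diameter at most $1/(4r^2R)$. On each of them the normal density $f$ is a constant times $e^g$. Here $g$ is a quadratic polynomial in $\lambda_1,\dots,\lambda_r$ without constant term, whose coefficients have absolute sum at most $\frac12$.

Replace $e^g$ by $\sum_{i\le j}g^i/i!$, where $j\ge1$. The relative error is at most $2^{-j}$. The nonconstant coefficients have absolute sum at most $e^{1/2}-1<1$, so by (16) this polynomial is admissible in A.4).

Normalize the result to a probability density $\tilde f$ on the cube. With $R,j=O_r(\log(1/\varepsilon))$ we obtain $\int\|t\|_\infty|f-\tilde f|\,dt\le\varepsilon/2$. Since

$$|Q(b(t)-\chi,q)-Q(b(0)-\chi,q)|\le\Gamma_0\|t\|_\infty,$$

replacing $f$ by $\tilde f$ changes $\psi$ by at most $\varepsilon\Gamma_0/2$. For $\tilde f$ we have $\Gamma\le2R\Gamma_0$. Apply Theorem 3 with $k=2j$ and accuracy $\varepsilon/(4R)$. q.e.d.

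If the right-hand side contains nonsingular normal noise, the technology matrix may be random and no factor structure is needed.

**Theorem 6.** Assume A.1) and A.2), and let $X$ be bounded. Let $b=\tilde b+\zeta$, where $\zeta$ is a nonsingular normal vector independent of $(A,\tilde b,q)$. Suppose that $q$ is bounded, $\tilde b$ is square integrable, and $E\exp(\gamma\|A\|^2)<\infty$ for some $\gamma>0$. Then $\psi$ is approximated on $X$ within $\varepsilon$ by a linear description of size $O(\log^{2n+1}(1/\varepsilon))$ as $\varepsilon\to0$. The implied constant depends on the problem.

*Proof.* In this proof $C$ may depend on the problem. The Gaussian convolution $F(z,q)=E\,Q(z+\zeta,q)$ is entire in $z$, and

$$|F(z,q)|\le C(1+\|\operatorname{Re}z\|)\exp(C\|\operatorname{Im}z\|^2).$$

By the integrability assumptions, $\psi(x)=E\,F(\tilde b-Ax,q)$ is holomorphic for small $\|\operatorname{Im}x\|$, and may be differentiated under the expectation.

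The function $\partial_v^2F(\cdot,q)$ is the convolution of the nonnegative measure $\partial^2_vQ(\cdot,q)$ with a positive density. It therefore vanishes everywhere or nowhere. Hence the kernel of the Hessian of $\psi$ does not depend on $x$. After subtracting a linear function and factoring out this kernel, we may assume that the Hessian is positive definite.

Triangulate a polytope containing $X$ into simplices of diameter at most $\delta$. On this polytope the Hessian is at least $\gamma_0I$ for some $\gamma_0>0$, where $I$ is the identity matrix. On each simplex $S$, expand $\psi$ and its Hessian at one vertex, in powers of the other barycentric coordinates. Write the latter series as $\sum\lambda^\alpha M_\alpha$.

By Cauchy's estimates, the coefficients of both series are bounded by $C(C\delta)^{|\alpha|}$. Fix $\delta$ so small that $\sum_{\alpha\ne0}\|M_\alpha\|\le\gamma_0$ and that the Taylor polynomial $p_S$ of degree $D$ has error at most $C2^{-D}$ on $S$.

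With $\theta_\alpha=\|M_\alpha\|$ and sums over $0<|\alpha|\le D-2$, the Hessian of $p_S$ equals

$$\Big(M_0-\sum\theta_\alpha I\Big)+\sum\lambda^\alpha(M_\alpha+\theta_\alpha I)+\sum(1-\lambda^\alpha)\theta_\alpha I.$$

All matrices in this expression are positive semidefinite. By (16), $p_S$ is coefficientwise convex.

Take $D=O(\log(1/\varepsilon))$, and use (14) without rays and with the cones of Lemma 3. The $p_S$ are uniformly bounded, so we can arrange that $|p_S-\psi|\le\varepsilon/2$ on $S$ and $L_S(p_S)\ge\mu\,(p_S(\bar\lambda)-\varepsilon/2)$. Convexity of $\psi$ then bounds the value of (14) below by $\psi(x)-\varepsilon$. Evaluation at $x$ bounds it above by $\psi(x)+\varepsilon$. The number of simplices does not depend on $\varepsilon$, so the size is $O(D^{2n}\log(D/\varepsilon))$. q.e.d.

Theorem 6 applies in particular if $q$ is constant and $(A,b)$ has a nonsingular joint normal distribution.

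## IV. A Problem Without Small Linear Approximations

Let $t$ be uniform on $[-1,1]^2$, let $X=[-1,1]^6$, and put

$$P_x(t)=x_1+x_2t_1+x_3t_2+x_4t_1^2+x_5t_1t_2+x_6t_2^2,\qquad\psi(x)=E\max\{0,-P_x(t)\}.\tag{17}$$

This is the expected optimal value of the second-stage problem which minimizes $y_1$ subject to $y_1,y_2\ge0$ and

$$\begin{gathered}w_i=x_i\ \ (i\le6),\qquad w_7=w_2+t_1w_4+t_2w_5,\qquad w_8=w_3+t_2w_6,\\ y_1-y_2+w_1+t_1w_7+t_2w_8=0.\end{gathered}$$

The free variables $w_i$ may be split into nonnegative parts. The recourse is complete for every $t$, and $A$, $b$, $q$ are constant. The only departure from Theorem 3 is that $W$ depends affinely on $t$. One can also read (17) as a simple recourse problem whose technology matrix is quadratic in $t$.

**Theorem 7.** There is a $c_0>0$ such that, for all sufficiently small $\varepsilon$, every linear description approximating (17) within $\varepsilon$ on $X$ has size

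$$N\ge c_0\,\varepsilon^{-1/10}/\log(1/\varepsilon).$$

The proof combines the factorization argument of Yannakakis [21] with the classical gain of half a derivative by the plane Radon transform. A related estimate for points and half-planes occurs in communication complexity [10].

*Proof.* **A factorization.** Let $\Omega=[-\frac12,\frac12]^2$. Suppose that $x\in X$, $t\in\Omega$ and $P_x(t)=-\theta<0$. Then $\theta\le3$. The quadratic part of $P_x$ is at most $\frac32\|h\|^2$ at any $h$. Hence $P_x(t+h)\le-\theta/2$ on a half-disc of radius $\sqrt\theta/4$, which lies in $[-1,1]^2$. It follows that $\psi(x)\ge\theta^2/100$.

The set $Z=\{x\in X\mid\hat\psi(x)\le\varepsilon\}$ is the projection of a polyhedron with $N+13$ inequalities. On $Z$ we have $\psi\le2\varepsilon$. With $\eta=15\sqrt\varepsilon$, we thus get $P_x(t)+\eta\ge0$ on $Z\times\Omega$.

For $(a,c)\in\Omega'=[-\frac14,\frac14]^2$, put $\ell=t_2-at_1-c$. The coefficient vector of $\ell^2$ belongs to $Z$, because $\psi$ vanishes there. Fix a point of the polyhedron above each such vector.

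By Farkas' lemma, for $t\in\Omega$ the function $P_x(t)+\eta$ is, on the polyhedron, a nonnegative combination of the slacks and the constant 1. With $N'=N+14$, this gives

$$\ell^2+\eta=\sum_{j=1}^{N'}U_j(a,c)\,V_j(t),\qquad U_j,V_j\ge0,\quad\text{on }\Omega'\times\Omega.\tag{18}$$

For small $\varepsilon$ the left side is at most 2. Omit terms that vanish identically, and rescale so that $\sup U_j=1$. Then $V_j\le2$.

**A covering by product sets.** Put $s=\sqrt{4N'\eta}$. If $s>\frac18$, then $N'>1/(256\eta)$, and the theorem follows. So let $s\le\frac18$.

Whenever $\ell=s$, some term of (18) is at least $4\eta$, and for this term $U_j\ge2\eta$. Choose the integer $i$ with $2^{-i}\le U_j<2^{1-i}$. Then the pair $((a,c),t)$ lies in

$$\{U_j\ge2^{-i}\}\times\{V_j\ge2^{i+1}\eta\},\qquad0\le i\le\log(1/\eta).\tag{19}$$

By (18), $\ell^2\ge\eta$ on each set (19), and hence on its closure.

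**Each product set covers little.** Let $g(a,c)$ and $f(t)$ be the indicator functions of the closures of the two factors in (19). Put

$$\Phi(\sigma)=\iiint f(t_1,at_1+c+\sigma)\,g(a,c)\,dc\,da\,dt_1.$$

Then $\Phi(0)=0$. Let $\hat f$ and $\hat g$ be the Fourier transforms in the second variable. By Parseval's formula,

$$\Phi(\sigma)=\int e^{2\pi i\omega\sigma}\iint e^{2\pi i\omega at_1}\hat f(t_1,\omega)\,\overline{\hat g(a,\omega)}\,da\,dt_1\,d\omega.$$

The integral converges absolutely, since $a$ and $t_1$ range over bounded sets. By Plancherel's theorem, the inner double integral has modulus at most

$$|\omega|^{-1/2}\,\|\hat f(\cdot,\omega)\|_2\,\|\hat g(\cdot,\omega)\|_2.$$

Also $|e^{2\pi i\omega s}-1|\le\sqrt{4\pi|\omega|s}$. Schwarz' inequality therefore gives

$$\Phi(s)=\Phi(s)-\Phi(0)\le\sqrt{4\pi s}\,\|f\|_2\|g\|_2\le\sqrt{\pi s}.$$

The triples $(t_1,a,c)\in[-\frac12,\frac12]\times\Omega'$ have total measure $\frac14$. For each of them the point $(t_1,at_1+c+s)$ lies in $\Omega$, so the corresponding pair is covered by one of the sets (19). Hence

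$$\tfrac14\le N'\big(1+\log(1/\eta)\big)\sqrt\pi\,(4N'\eta)^{1/4}.$$

Thus $N'$ is at least a constant times $\eta^{-1/5}/\log(1/\eta)$. Since $\eta=15\sqrt\varepsilon$, the theorem follows. q.e.d.

The argument also shows that the logarithmic approximation of the second-order cone in [3] has no analogue for semidefinite matrices of order three. The lower bound in [5] concerns matrices of growing order, and [8] concerns exact representation.

**Corollary 1.** Let $Z$ be a set of symmetric $(3\times3)$-matrices which contains all positive semidefinite matrices of trace at most 2, and whose elements have no eigenvalue below $-\varepsilon$. If $Z$ is the projection of a polyhedron with $N$ inequalities, then $N=\Omega(\varepsilon^{-1/5}/\log(1/\varepsilon))$ as $\varepsilon\to0$.

*Proof.* For $t\in[-\frac12,\frac12]^2$ and $Y\in Z$ we have $(1,t_1,t_2)\,Y\,(1,t_1,t_2)^T+2\varepsilon\ge0$. Moreover, $Z$ contains $vv^T$ for $v=(-c,-a,1)^T$ and $(a,c)\in\Omega'$. So (18) holds with $\eta=2\varepsilon$ and $N'=N+1$. The rest of the preceding proof applies. q.e.d.

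## V. Final Remarks

The theorems concern the size of the programs. The exponents $C$ have not been optimized, and no practical advantage over sampling at moderate accuracy is claimed. If $W$ is block diagonal, the blocks can be described separately, so that $m$ may be replaced by the largest number of rows in a block. By summation, Theorems 2 and 3 also extend to a technology matrix with finitely many values, provided that A.4) holds conditionally on each value.

One case of the model in [14] is not settled here. If $W$ is fixed, $A$ depends affinely on $t$, and $t$ is uniform on a polytope, we do not know whether $\psi$ always has a conic description, or linear approximations of polylogarithmic size. By Theorem 6, such approximations exist on bounded sets once nonsingular normal noise is added to $b$. By Theorem 7, they need not exist if $A$ is quadratic in $t$.
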